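\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\cG}{\mathcal G}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\begin{document}
\title{The Randomized Constraint-Oracle Complexity of Stochastic Nonconvex Constrained Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Methods that minimize a smooth nonconvex expectation under many convex constraints spend their constraint evaluations on inexact projections. We determine how many evaluations are necessary. Under Slater's condition, a feasible point with projected gradient at most $\epsilon$ can be found with $\tO(\epsilon^{-4})$ samples and $\cO(\epsilon^{-8/3}\log m)$ Jacobian--vector products of the $m$ constraints. Our main result is an $\Omega(\epsilon^{-8/3})$ lower bound for all randomized algorithms. It holds for affine constraints on positive semidefinite matrices in the unit ball, it allows exponentially many exact gradients of the objective, and it is also tight in the Slater margin. The choice of this simple set is essential. Over a Euclidean ball, $\tO(\epsilon^{-2})$ products suffice for affine constraints and $\tO(\epsilon^{-22/9})$ for smooth convex ones. The lower bound rests on a dimension-free Lindeberg principle for adaptive linear measurements.
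\end{abstract}

\section{INTRODUCTION}
Many decisions are optimized from samples while obeying a long list of exact requirements, such as line limits in a power network or bounds on the entries of a covariance model. This leads to the problem
\begin{equation}\label{p0}
\min_{x\in X}\ f(x)\triangleq\E[F(x,\zeta)]\qquad\mbox{s.t.}\quad\phi_i(x)\le0,\quad i=1,\dots,m.
\end{equation}
Here $f$ is smooth and possibly nonconvex, the $\phi_i$ are deterministic, smooth and convex, and $X\subset\R^n$ is a known compact convex set. Let $\Theta$ be the feasible set and $L$ the Lipschitz constant of $\nabla f$. We call $x$ \emph{$\epsilon$-stationary} if $\cG_{1/(2L)}(x)\le\epsilon$, where
\[
\cG_\lambda(x)\triangleq\lambda^{-1}\|x-\Pi_\Theta(x-\lambda\nabla f(x))\|.
\]
The IPAG method of Boroun and Jalilzadeh \cite{bj} reaches this accuracy in mean square with feasible iterates. It uses $\cO(\epsilon^{-4})$ sampled gradients and $\cO(\epsilon^{-4})$ constraint gradients. (Their $\epsilon$ is our $\epsilon^2$.) The first count has the order that is necessary even without constraints \cite{arjevani}. We ask for the right order of the second.

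A run solves about $\epsilon^{-2}$ projection subproblems, all with the same constraints. Warm starts, memory or random preprocessing might therefore make the later ones cheap, and a lower bound for one subproblem cannot exclude this. We show that such savings are impossible in general, although they are large when $X$ is a ball.

\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean. On the space $\mathbb S^d$ of symmetric matrices it is the Frobenius norm. We write $\Pi_U$ and $N_U$ for the projection onto a convex set $U$ and its normal cone, $J(x)$ for the Jacobian of $\phi=(\phi_1,\dots,\phi_m)$, and $\KL$ for relative entropy. Products, powers and exponentials of vectors are entrywise, and $\propto$ means equality after normalization to sum one. The symbol $\tO$ hides logarithms of $m$, $1/\epsilon$ and the inverse failure probability. No bound depends on $n$.

\subsection{Related Works}
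For approximate KKT points of a comparable accuracy, the proximal point method of \cite{bdl} needs $\cO(\epsilon^{-4})$ iterations with a stochastic objective and $\cO(\epsilon^{-3})$ with exact gradients. The order $\epsilon^{-3}$ also appears for prox-linear methods \cite{dp}, whose oracle we adopt. Level-constrained methods \cite{lcpg} use $\cO(\epsilon^{-2})$ full Jacobians, that is, $\cO(m\epsilon^{-2})$ products. The method of \cite{deng} takes $\tO(\epsilon^{-4})$ steps and one exact projection. The $\tO(\epsilon^{-5/2})$ bounds of \cite{lmx,lx} allow a complementarity error of order $\epsilon$, which is too large to ensure $\cG_\lambda=\cO(\epsilon)$.

For nonconvex--concave minimax problems, the order $\epsilon^{-3}$ is optimal among deterministic methods \cite{pzl}. The dual variable of the hard instance ranges over a Euclidean ball. Slater's condition bounds the multipliers in $\ell_1$, so our subproblems are closer to games between a ball and a simplex. One such game can be solved with $\tO(\epsilon^{-2/3})$ products \cite{kos}. A matching deterministic lower bound is in \cite{ks}, and randomized lower bounds are studied in \cite{wf}. These results concern a single game.

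\subsection{Contributions}
The table lists our bounds on the number of constraint calls (Definition \ref{oracle}). All upper bounds are attained with feasible iterates and $\tO(\epsilon^{-4})$ samples.
\begin{center}
\begin{tabular}{|l|l|l|l|}\hline
Set $X$&Constraints&Constraint calls&Result\\\hline
any&smooth convex&$\tO(\epsilon^{-2}\min\{\epsilon^{-2/3},m^{2/5}\})$&Theorem \ref{upper}\\
semidefinite cone $\cap$ ball&affine&$\Omega(\epsilon^{-8/3})$, randomized&Theorem \ref{lower}\\
ball&smooth convex&$\tO(\epsilon^{-22/9})$&Theorem \ref{ball}\\
ball&affine&$\tO(\epsilon^{-2})$&Theorem \ref{ball}\\\hline
\end{tabular}
\end{center}
The upper bound $\epsilon^{-8/3}$ is what \cite{kos} suggests. We give a short proof that allows a general $X$ and an outdated Jacobian. The main contribution is the lower bound, which settles the exponent for \eqref{p0} with polynomially many constraints. Its comparison with the last row shows that a known set with a closed-form projection can raise the cost of the \emph{other} constraints polynomially.

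We count oracle calls and do not optimize arithmetic. We do not determine the exact exponent for small $m$, for boxes, or for nonlinear constraints over a ball. Section \ref{conv} proves the upper bounds and Section \ref{low} the lower bound.

\subsection{Assumptions and Definitions}
\begin{definition}\label{oracle}
A \emph{constraint call} takes $x,v\in\R^n$ and $y\in\R^m$ and returns $\phi(x)$, $J(x)v$ and $J(x)^\top y$. An algorithm accesses $\phi$ only through such calls, queries the objective at points of $X$, and outputs a point of $X$. It may use randomness and unlimited memory and computation.
\end{definition}
We use three known facts.
\begin{lemma}\label{facts}
(i) For every $x$, $\cG_\lambda(x)$ is nonincreasing in $\lambda$ \cite{cm}.

(ii) The mean of a random vector with total variance at most $\tau^2$ can be estimated to distance $\beta$, with probability $1-\delta$, from $\cO((1+\tau^2/\beta^2)\log(2/\delta))$ samples \cite{ny}.

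(iii) Let $B\in\R^{\bar m\times n}$ have rows of norm at most $\rho$, and let $S\in\R^{n\times q}$ have independent $N(0,1/q)$ entries. With probability $1-\delta$, all $v\in\R^{\bar m}$ satisfy
\[
\big|\|S^\top B^\top v\|-\|B^\top v\|\big|\le\cO\big(\rho\sqrt{\log(2\bar m/\delta)/q}\big)\|v\|_1.
\]
\end{lemma}
Part (iii) is the deviation inequality of \cite{lmpv}, applied to the convex hull of the rows and their negatives.
\begin{assumption}\label{as}
The set $X$, the point $x^\circ$ and the constants below are known.
\begin{itemize}
\item[(i)] $X$ has diameter at most $D_X$, and $x^\circ\in\mathrm{relint}(X)$ satisfies $\phi_i(x^\circ)\le-\sigma<0$ for all $i$.
\item[(ii)] On $X$, $\nabla f$ is $L$-Lipschitz and $\|\nabla f\|\le G$.
\item[(iii)] On $X$, each $\phi_i$ is convex, $\nabla\phi_i$ is $H$-Lipschitz and $\|\nabla\phi_i\|\le M$.
\item[(iv)] $\E[\nabla F(x,\zeta)]=\nabla f(x)$ and $\E\|\nabla F(x,\zeta)-\nabla f(x)\|^2\le\tau^2$ for $x\in X$.
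\end{itemize}
\end{assumption}

\section{CONVERGENCE ANALYSIS}\label{conv}
We first analyze an inner method for
\[
\min_{u\in U}\ P(u)\triangleq\tfrac12\|u\|^2+\max_{i\le\bar m}(b+Au)_i,
\]
where $U$ is closed and convex and contains $0$. Write $A=A_0+D$, where $A_0$ is a reference matrix and the rows of $D$ have norm at most $\kappa>0$.

Algorithm \ref{inner} is a damped extragradient method \cite{nem}. Following \cite{kos}, it learns a low-rank model of the matrix as it runs. The penalty $w_t$ is a second-order correction of the kind used in \cite{sl}. Given a splitting $A=B+C$ and a center $(u_t,y_t)$, a \emph{model step} is a pair $\hat u\in U$, $\hat y$ such that
\begin{equation}\label{model}
\begin{split}
&\mathrm{dist}\big(0,\ \hat u+B^\top\hat y+C^\top y_t+\alpha(\hat u-u_t)+N_U(\hat u)\big)\le1,\\
&\hat y\propto y_t\exp\big((b+B\hat u+Cu_t)/\alpha\big).
\end{split}
\end{equation}
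With distance zero, these are the optimality conditions of a strongly convex--concave saddle problem, so a model step exists.

\begin{algorithm}[htbp]
\caption{Inner method}\label{inner}
{\bf input:} $\alpha\ge1$; set $u_0=0$, $y_0=\mathbf 1/\bar m$, $Q_0=0$;\\
{\bf for} $t=0,\dots,\lfloor(4\alpha+16\kappa^2/\alpha^2)(2+\log\bar m)\rfloor$ {\bf do}\\
(1)\quad find a model step $(\hat u_t,\hat y_t)$ for $B=A_0+DQ_t$ and $C=D(I-Q_t)$;\\
(2)\quad let $Q_{t+1}$ be the orthogonal projector onto $\mathrm{range}(Q_t)+\mathrm{span}\{\hat u_t-u_t,\,D^\top(\hat y_t-y_t)\}$;\\
(3)\quad let $\kappa^2w_{t,i}$ be the squared norm of row $i$ of $D(Q_{t+1}-Q_t)$;\\
(4)\quad $V_t=\frac12\|\hat u_t-u_t\|^2+\KL(\hat y_t\|y_t)$ and $\theta_t=\min\{1/2,\ \alpha^2/(16\kappa^2V_t)\}$;\\
(5)\quad $u_{t+1}=u_t+\theta_t(\hat u_t-u_t)-\theta_tC^\top(\hat y_t-y_t)/\alpha$;\\
(6)\quad $y_{t+1}\propto y_t\exp(\theta_t(b+A\hat u_t)/\alpha-w_t)$;\\
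{\bf end for}\\
{\bf Output:} $\bar u=\sum_t\theta_t\hat u_t/\sum_t\theta_t$.
\end{algorithm}

The matrix $DQ_t$ can be stored, and its update has rank at most two. Hence, if $A_0$ is known explicitly, an iteration needs $\cO(1)$ products with $A$ and $A^\top$.

\begin{lemma}\label{innerlem}
The output satisfies $\bar u\in U$ and $P(\bar u)\le P(u)+1$ for all $u\in U$ with $\|u\|\le1$.
\end{lemma}
\begin{proof}
Let $\mathcal L(u,y)=\frac12\|u\|^2+y^\top(b+Au)$, where $y$ is a probability vector. Fix $t$ and drop it from $\hat u_t,\hat y_t,\theta_t,w_t$. Put $\delta_u=\hat u-u_t$, $\delta_y=\hat y-y_t$, $K=\KL(\hat y\|y_t)$, $\bar y=y_t+\theta\delta_y$ and $W=D(Q_{t+1}-Q_t)$. Step (2) gives
\[
e\triangleq C^\top\delta_y=W^\top\delta_y,\qquad e'\triangleq C\delta_u=W\delta_u.
\]
By \eqref{model}, $u_t-u_{t+1}=\frac\theta\alpha(\hat u+A^\top\hat y+\nu-\varrho)$ for some $\nu\in N_U(\hat u)$ and $\|\varrho\|\le1$. Strong convexity of $\mathcal L(\cdot,\hat y)$ absorbs $\varrho$ at a cost of $1/2$, so
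\begin{align}
\tfrac\theta\alpha\big[\mathcal L(\hat u,\hat y)-\mathcal L(u,\hat y)-\tfrac12\big]
&\le\langle u_t-u_{t+1},\hat u-u\rangle\nonumber\\
&=\tfrac12\|u-u_t\|^2-\tfrac12\|u-u_{t+1}\|^2-\theta(1-\tfrac\theta2)\|\delta_u\|^2\nonumber\\
&\quad+\tfrac{\theta(1-\theta)}\alpha\delta_u^\top e+\tfrac{\theta^2}{2\alpha^2}\|e\|^2.\label{upart}
\end{align}
Also $y_{t+1}=y_t^{1-\theta}\hat y^\theta\exp(h)/Z$, where $h=\theta e'/\alpha-w$ and $Z$ is the normalizing constant. Taking logarithms in step (6) gives
\begin{equation}\label{ypart}
\tfrac\theta\alpha\big[\mathcal L(\hat u,y)-\mathcal L(\hat u,\hat y)\big]=\KL(y\|y_t)-\KL(y\|y_{t+1})+y^\top w-\theta K-\tfrac\theta\alpha\hat y^\top e'+\log Z.
\end{equation}
The projectors $Q_{t+1}-Q_t$ are mutually orthogonal, so $\sum_tw_{t,i}\le1$. Since $\theta^2\|\delta_u\|^2\le\theta V_t$, step (4) gives $|\theta e_i'/\alpha|\le\sqrt{w_i}/4$. Thus $h_i\le1/64$ and $h_i^2\le25w_i/16$, and Taylor's formula yields $\exp(h_i)\le1+\theta e_i'/\alpha-w_i/5$. As $y_t^{1-\theta}\hat y^\theta\le\bar y$, we obtain
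\[
\log Z-\tfrac\theta\alpha\hat y^\top e'\le-\tfrac{\theta(1-\theta)}\alpha\delta_y^\top e'-\tfrac15\bar y^\top w.
\]
Next, $\bar y\ge\theta(y_t+\hat y)$ implies $\theta\sum_i\delta_{y,i}^2/\bar y_i\le2\|\sqrt{\hat y}-\sqrt{y_t}\|^2\le2K$. By Cauchy--Schwarz,
\[
\tfrac{\theta^2}{2\alpha^2}\|e\|^2\le\tfrac{\theta^2\kappa^2}{2\alpha^2}\Big(\sum_i|\delta_{y,i}|\sqrt{w_i}\Big)^2\le\tfrac{\theta K\kappa^2}{\alpha^2}\,\bar y^\top w\le\tfrac1{16}\bar y^\top w.
\]
Add \eqref{upart} and \eqref{ypart}. The cross terms cancel because $\delta_u^\top e=\delta_y^\top e'$. Summing over $t$, using convexity and maximizing over $y$ gives
\[
\frac{\sum_t\theta_t}\alpha\Big(P(\bar u)-P(u)-\frac12\Big)+\sum_t\theta_tV_t\le2+\log\bar m.
\]
Suppose $P(\bar u)>P(u)+1$. Then at most $4\alpha(2+\log\bar m)$ iterations have $\theta_t=1/2$, and at most $16\kappa^2\alpha^{-2}(2+\log\bar m)$ have $\theta_t<1/2$. The algorithm makes more iterations than their sum, a contradiction.
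\end{proof}

\subsection{Constrained Optimization}
For $0<\epsilon\le G$ define
\[
\Lambda=\frac{GD_X}\sigma,\quad\beta=\frac\epsilon{20},\quad r=\frac\beta{L+\Lambda H},\quad R=\frac{\max\{G,\Lambda M\}}\beta,\quad T=\Big\lceil\frac{4GD_X}{\beta r}\Big\rceil+1.
\]
For fixed constants, $T$ has order $\epsilon^{-2}$ and $R$ has order $\epsilon^{-1}$. Algorithm \ref{outer} is a feasible direction method in the style of \cite{tv}. The rows of its matrices have norm at most $R$.

\begin{algorithm}[htbp]
\caption{Inexact feasible direction method}\label{outer}
{\bf input:} $x_1=x^\circ$ and $\delta\in(0,1/2)$;\\
{\bf for} $k=1,\dots,T$ {\bf do}\\
(1)\quad estimate $\nabla f(x_k)$ to distance $\beta/4$ with probability $1-\delta/T$, and let $g_k$ be the projection of the estimate onto $\{\|g\|\le G\}$;\\
(2)\quad $A=\beta^{-1}\begin{bmatrix}g_k^\top\\ \Lambda J(x_k)\end{bmatrix}$, $\ b=(\beta r)^{-1}\begin{bmatrix}0\\ \Lambda\phi(x_k)\end{bmatrix}$, $\ U=(X-x_k)/r$;\\
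(3)\quad compute $\bar u$ by Algorithm \ref{inner}; if $P(\bar u)>-1$, stop;\\
(4)\quad $x_{k+1}=x_k+r\bar u/\max\{1,\|\bar u\|\}$;\\
{\bf end for}\\
{\bf Output:} the last iterate.
\end{algorithm}

\begin{theorem}\label{upper}
Under Assumption \ref{as}, all iterates of Algorithm \ref{outer} are feasible, and the output is $\epsilon$-stationary with probability at least $1-\delta$. The method uses $\cO(T(1+\tau^2/\epsilon^2)\log(T/\delta))$ samples and can be implemented with
\[
\cO\big(\min\{TR^{2/3},\ m+Tm^{2/5}\}\log(m+1)\big)
\]
constraint calls.
\end{theorem}
\begin{proof}
Let $x=x_k$ be feasible and put $p(u)=P(u)-\frac12\|u\|^2$. This function is convex and $p(0)=0$. If $P(\bar u)\le-1$, then $u=\bar u/\max\{1,\|\bar u\|\}$ lies in $U$ and
\[
p(u)\le-\frac{1+\|\bar u\|^2/2}{\max\{1,\|\bar u\|\}}\le-1.
\]
Smoothness gives $\Lambda\phi_i(x+ru)\le-\beta r+\Lambda Hr^2/2<0$, so $x_{k+1}$ is feasible. Assume from now on that all estimates succeed. Then
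\[
f(x_{k+1})-f(x_k)\le-\beta r+\beta r/4+Lr^2/2\le-\beta r/4.
\]
Since $f$ varies by at most $GD_X$ on $X$, the method stops in step (3).

Suppose $\cG_\lambda(x)>\epsilon$ for $\lambda=1/(2L)$. The vector $v=\Pi_\Theta(x-\lambda\nabla f(x))-x$ satisfies $\|v\|>\lambda\epsilon\ge r/2$ and $\nabla f(x)^\top v\le-\|v\|^2/\lambda$. Shortening it gives $d_0$ with $x+d_0\in\Theta$, $\|d_0\|=r/2\le D_X$ and $\nabla f(x)^\top d_0\le-\epsilon r/2$. As in \cite{bj}, we mix with the Slater point:
\[
d=(1-\vartheta)d_0+\vartheta(x^\circ-x),\qquad\vartheta=\epsilon r/(8GD_X)\le1/4.
\]
Then $\|d\|\le r$ and $\nabla f(x)^\top d\le-\epsilon r/4$. Convexity gives $\Lambda(\phi_i(x)+\nabla\phi_i(x)^\top d)\le-\Lambda\vartheta\sigma=-\epsilon r/8$. Hence $p(d/r)\le-5/2$ and $P(d/r)\le-2$. By Lemma \ref{innerlem}, the method does not stop at $x$.

For the first count take $A_0=0$, $\kappa=R$ and $\alpha=R^{2/3}$. For the second, declare the current iterate an \emph{anchor} every $K=\lceil m^{3/5}\rceil$ iterations, and compute its Jacobian with $m$ calls. Let $A_0$ be $A$ with $J(x_k)$ replaced by the Jacobian at the anchor. The rows of $D$ have norm at most $\Lambda HKr/\beta\le K$. Take $\kappa=K$ and $\alpha=K^{2/3}$.
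\end{proof}

When $X$ is a ball, a sketch can replace the Jacobian at the anchor. We precondition with it as in \cite{pw}, using the relative smoothness argument of \cite{lfn}. Random rounding makes it safe to reuse the sketch. This device is due to \cite{sz}; see \cite{jksw} for a related one in optimization.

\begin{theorem}\label{ball}
Let $X$ be a Euclidean ball, and fix the constants of Assumption \ref{as} and the distance from $x^\circ$ to the boundary of $X$. With probability at least $1-2\delta$, a feasible $\epsilon$-stationary point can be found with the samples of Theorem \ref{upper} and $\tO(\epsilon^{-22/9})$ constraint calls. If the $\phi_i$ are affine, $\tO(\epsilon^{-2})$ calls suffice.
\end{theorem}
\begin{proof}
Append the quadratic that defines $X$ to the constraints, scaled to equal $-\sigma$ at $x^\circ$, and enlarge $M$ and $H$ accordingly. The proof of Theorem \ref{upper} then works with $U=\R^n$, because the new constraint keeps the iterates in $X$. Use anchors every $K$ iterations and $\kappa=K$, but do not compute their Jacobians. The rows for $g_k$ and for the ball are explicit, and they enter $A_0$ at their current values.

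Every model matrix $B=A_0(I-Q_t)+AQ_t$ has rows of norm at most $2R$, and a product with it costs $\cO(1)$ calls. Let $\delta'$ be $\delta/2$ divided by the maximal number of model steps in a run. Draw one matrix $S$ as in Lemma \ref{facts}(iii), with $q=\tO(R^2/\alpha^2)$. For any fixed such $B$, with probability $1-\delta'$,
\begin{equation}\label{sk}
\big|\|S^\top B^\top v\|-\|B^\top v\|\big|\le\tfrac\alpha2\|v\|_1\quad\mbox{for all }v.
\end{equation}
After $q$ calls at each anchor, $BS=A_0S+DQ_tS$ is known.

\emph{Computing a model step.} Put $c=\alpha u_t-C^\top y_t$. The dual part $y^*$ of the exact solution of \eqref{model} minimizes
\[
\Phi(y)=\frac{\|B^\top y-c\|^2}{2(1+\alpha)}-y^\top(b+Cu_t)+\alpha\KL(y\|y_t)
\]
over the simplex. Let $\mathcal D$ be the Bregman divergence of the known function
\[
\frac{\|S^\top B^\top y\|^2}{2(1+\alpha)}+\alpha\sum_iy_i\log y_i.
\]
By \eqref{sk} and Pinsker's inequality, the Bregman divergence of $\Phi$ lies between $\mathcal D/2$ and $2\mathcal D$. Starting from the uniform vector, let $y^{j+1}$ minimize $\langle\nabla\Phi(y^j),y\rangle+2\mathcal D(y,y^j)$ over the simplex. The three-point inequality gives
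\[
0\le\Phi(y^{j+1})-\Phi(y^*)\le\tfrac32\mathcal D(y^*,y^j)-2\mathcal D(y^*,y^{j+1}).
\]
Set $\nu=1/(16R^3\bar m)$. Since $\mathcal D(y^*,y^0)=\cO(R^2+\alpha\log\bar m)$, after $\tO(1)$ calls we have $\tilde y$ with $\|\tilde y-y^*\|_1\le\nu\delta'$.

Round to $y'=\nu\lfloor\tilde y/\nu+\omega\mathbf 1\rfloor$, with a fresh $\omega$ uniform on $[0,1)$. Set $\hat u=(c-B^\top y')/(1+\alpha)$ and define $\hat y$ by the second line of \eqref{model}. The residual in the first line is $B^\top(\hat y-y')$. The normalized exponential is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, so the residual has norm at most $2R(1+4R^2)\|y'-y^*\|_1$. This is at most $1$ when $\|y'-y^*\|_1\le\bar m\nu$.

\emph{Reusing $S$.} Consider the ideal run that rounds $y^*$ instead of $\tilde y$, with the same samples and shifts. Its model steps are valid, and it does not depend on $S$. Thus \eqref{sk} holds for all its matrices with probability $1-\delta/2$. If the two runs agree up to some step and \eqref{sk} holds there, their roundings differ with probability at most $\|\tilde y-y^*\|_1/\nu\le\delta'$. So the runs coincide with probability at least $1-\delta$.

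The number of calls is $\tO\big(T(\alpha+K^2/\alpha^2)+\lceil T/K\rceil R^2/\alpha^2\big)$. With $\alpha=R^{4/9}$ and $K=\lceil R^{2/3}\rceil$, it equals $\tO(TR^{4/9})=\tO(\epsilon^{-22/9})$. For affine constraints one anchor suffices and $D=0$. Taking $\alpha=\kappa=1$ gives $\tO(T+R^2)$ calls.
\end{proof}

\section{LOWER BOUND}\label{low}
We now take
\begin{equation}\label{X}
X=\{(Z,s)\in\mathbb S^d\times\R:\ Z\succeq0,\ s\ge0,\ \|Z\|^2+s^2\le1\}.
\end{equation}
To project onto this set, one takes the positive parts of $Z$ and $s$ and rescales.

\begin{theorem}\label{lower}
There are absolute constants $c_0,\epsilon_0>0$ with the following property. For $0<\epsilon\le\epsilon_0$, $0<\sigma\le1$ and $Q_f\ge2$, there are $d$ and $m$, polynomial in $1/\epsilon$, $1/\sigma$ and $\log Q_f$, such that the following holds on the set \eqref{X}. Suppose a randomized algorithm makes at most $Q_f$ exact evaluations of $(f,\nabla f)$ and at most
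\[
c_0\,\sigma^{-2/3}\epsilon^{-8/3}
\]
constraint calls. Then, on some instance with $m$ affine constraints, its output is $\epsilon$-stationary with probability at most $1/10$. The instance satisfies Assumption \ref{as} with $L=G=1$, $D_X=2$, $M=8$ and $H=\tau=0$.
\end{theorem}

The instance is a chain of inequalities of the form $u_j\le u_{j+1}$, where $u_j=\langle E_j,Z\rangle$ for hidden matrices $E_j$. Each link is placed among many decoys. A sketch would still find consecutive links, because they contain $-E_j$ and $E_j$ and are correlated. We therefore add the same positive semidefinite mask $E_j'$ to both. On $X$ the mask only tightens the inequalities, and $E_j'-E_j$ and $E_j'+E_j$ are uncorrelated. We will show that adaptive linear measurements cannot distinguish this pair from an independent one. The links must then be found one at a time.

In this section the symbols $T$, $r$, $W$ and $\beta_j$ take new meanings.

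\subsection{A Chain with No Early Stationary Point}
Gated chains come from \cite{cdhs}, and weighted paths between the gates appear in \cite{ltzj,pzl}. Our version must also work with multipliers of bounded $\ell_1$ norm. We arrange that only one path carries multipliers at an approximately stationary point.

Let $T\ge160^2$ be an integer, $\ell=\lfloor(\sqrt T/(160\sigma))^{2/3}\rfloor$ and $N=T(\ell+2)$. Split $u\in\R^N$ into $T$ consecutive stages $(p_t,w_{t,1},\dots,w_{t,\ell},z_t)$. The indices of the $z_t$ are called \emph{exits}, and $\mathcal J$ is the set of all other indices. Put $\beta_j=1$ on the $w$-coordinates and $\beta_j=\ell^{-1/2}$ elsewhere. Define the cone
\[
\mathcal C=\{(u,s):\ s\ge0,\ \ \beta_ju_j-\beta_{j+1}u_{j+1}\le4\sigma s\ \mbox{ for }j\in\mathcal J\}.
\]
Fix smooth nondecreasing functions $\psi$ and $\chi$ with bounded second derivatives. We require $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. We also require $0\le\chi\le6$, $\chi'\le1$, and $\chi'=1$ on $[0,4]$. With $z_0=4$ and $z_{T+1}=0$, let
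\[
\Psi(u)=20\sum_{t=1}^T\Big\{\psi(z_{t-1}-2)\big[(1-\psi(z_t))\chi(p_t)+\psi(z_t)(6+\chi(z_t))\big]+\psi(z_t)\chi(z_{t-1})\Big\}.
\]
Each variable occurs in at most two terms. Hence $\|\nabla\Psi\|\le C_0\sqrt T$ and $\nabla\Psi$ is $C_0$-Lipschitz, for an absolute constant $C_0$. The gradient $g=\nabla\Psi(u)$ is nonnegative, vanishes on the $w$-coordinates, and satisfies
\begin{equation}\label{grad}
\begin{split}
g_{p_t}&=20\,\psi(z_{t-1}-2)(1-\psi(z_t))\chi'(p_t),\\
g_{z_t}&\ge20\,\chi'(z_t)\big[\psi(z_{t-1}-2)\psi(z_t)+\psi(z_{t+1})\big].
\end{split}
\end{equation}

\begin{lemma}\label{chain}
Let $u\ge0$ with $z_T\le1$. Put $g=\nabla\Psi(u)$ and $(u^*,s^*)=\Pi_{\mathcal C}(g,-\sqrt T)$. Then $u^*\ge0$ and $\|u-u^*\|>1$.
\end{lemma}
\begin{proof}
Taking the positive part of $u^*$ preserves membership in $\mathcal C$ and does not increase the distance to $g\ge0$. So $u^*\ge0$. The optimality conditions of the projection give multipliers $y_{t,0},\dots,y_{t,\ell}\ge0$ with
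\[
p_t^*=g_{p_t}-\frac{y_{t,0}}{\sqrt\ell},\qquad w_{t,i}^*=y_{t,i-1}-y_{t,i},\qquad z_t^*=g_{z_t}+\frac{y_{t,\ell}}{\sqrt\ell},
\]
and $s^*=\max\{0,\,4\sigma\sum_{t,i}y_{t,i}-\sqrt T\}$. In particular, $y_{t,i}\le\sqrt\ell\,g_{p_t}$ and $z_t^*\ge g_{z_t}$.

Suppose $\|u-u^*\|\le1$. For $1\le t\le T$ we have
\begin{equation}\label{imp}
\psi(z_{t-1}-2)\psi(z_t)+\psi(z_{t+1})\ge\tfrac12\quad\Longrightarrow\quad z_t\ge4.
\end{equation}
Indeed, otherwise \eqref{grad} gives $z_t^*\ge10$ while $z_t<4$.

Let $t\le T$ be the largest index with $z_{t-1}>3$. Then $z_t,\dots,z_T\le3$. Applying \eqref{imp} downward gives $z_{t-2},\dots,z_1\ge4$, and one more application gives $z_{t-1}\ge4$. (For $t=1$ there is nothing to prove.) By \eqref{grad}, $g_{p_{t'}}=0$ for every $t'\ne t$. The multipliers therefore sum to at most $20\sqrt\ell(\ell+1)\le\sqrt T/(4\sigma)$. Thus $s^*=0$, and $p_t^*\le\sqrt\ell\,w_{t,i}^*\le z_t^*$ for all $i$.

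At index $t$, \eqref{imp} forces $\psi(z_t)<1/2$. So $z_t<2$, $z_t^*<3$ and $p_t<4$, and \eqref{grad} gives $g_{p_t}>10$. This contradicts
\[
g_{p_t}+g_{z_t}=p_t^*+\ell^{-1/2}\sum_iw_{t,i}^*+z_t^*\le3z_t^*<9.\qedhere
\]
\end{proof}

\subsection{Embedding the Chain in the Semidefinite Cone}
We will choose a small $\eta\le1/N$ and large integers $r$ and $d$, in this order. Let $W=100N^3d^2$ and $m=W|\mathcal J|$. For $j\le N$, let $E_j$ and $E_j'$ be independent copies of
\[
\frac1{d\sqrt r}\sum_{l=1}^rh_lh_l^\top,\qquad h_l\sim N(0,I_d)\mbox{ independent}.
\]
Write $\Gamma$ for a standard Gaussian element of $\mathbb S^d$. Since $\mathrm{Var}(h^\top Sh)=2\|S\|^2$, the matrices $hh^\top-I$ and $\sqrt2\,\Gamma$ have the same mean and covariance. We call $(\sqrt r\,I+\sqrt2\,\Gamma)/d$ a \emph{Gaussian surrogate} of $E_j$.

For each $j\in\mathcal J$ there is a group of $W$ matrices $A_{j,i}$. At an independent uniform position $\pi_j$ we plant
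\begin{equation}\label{plant}
A_{j,\pi_j}=\beta_j(E_j'+E_j)+\beta_{j+1}(E_{j+1}'-E_{j+1})+\frac\eta d\,\Gamma_{j,\pi_j}.
\end{equation}
Every other $A_{j,i}$ is a \emph{decoy}. It is given by the same formula, with four fresh independent surrogates and its own noise $\Gamma_{j,i}$. All noise matrices are independent.

Put $u(Z)=(\langle E_j,Z\rangle)_{j\le N}$ and $\rho=(2C_0+1)\sqrt T$. We work on the enlarged set $\rho X$ and rescale at the end. The instance is
\begin{equation}\label{inst}
f(Z,s)=\tfrac12\|Z\|^2+\tfrac12s^2+\sqrt T\,s-\Psi(u(Z)),\qquad\phi_{j,i}(Z,s)=\langle A_{j,i},Z\rangle-4\sigma s.
\end{equation}
Call it \emph{regular} if the following hold for all indices:
\begin{itemize}
\item $|\langle E_j,E_{j'}\rangle-\mathbf 1_{j=j'}|\le\eta$ and $\langle E_j',E_{j'}\rangle\le\eta$;
\item $|\langle A_{j,i},E_{j'}\rangle|\le\eta$ for every decoy;
\item $\|\Gamma_{j,i}\|\le d$ and $\|A_{j,i}\|\le6$.
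\end{itemize}
This has probability at least $0.99$ once $d$ exceeds a polynomial in $N$, $r$ and $1/\eta$. Indeed, the inner product of two distinct matrices among the $E_j,E_j'$ is nonnegative with mean $r/d$, and $\E|\|E_j\|^2-1|=\cO(d^{-1/2}+r/d)$. Markov's inequality handles these $\cO(N^2)$ quantities. Given $E_{j'}$ with norm at most $2$, its inner product with a decoy is Gaussian with mean $\cO(\sqrt{r/d})$ and variance $\cO(d^{-2})$. Finally, $\|\Gamma\|\le0.8d$ except with probability $e^{-\Omega(d^2)}$. The last two estimates allow a union bound over all $m$ matrices.

For a regular instance, $\|u(Z)\|^2\le(1+N\eta)\|Z\|^2\le4\|Z\|^2$. Hence $\nabla f$ is $L_0$-Lipschitz for an absolute $L_0\ge2$, and $\|\nabla f\|\le2\rho$ on $\rho X$.

\begin{lemma}\label{embed}
Let $\eta=N^{-C_1}$ for a sufficiently large absolute constant $C_1$. For a regular instance, every $x=(Z,s)\in\rho X$ with $\langle E_N,Z\rangle\le1$ has $\cG_1(x)>1/4$.
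\end{lemma}
\begin{proof}
Let $u=u(Z)\ge0$, and take $g,u^*,s^*$ from Lemma \ref{chain}. Let $\mathcal K$ be the cone defined by $Z\succeq0$, $s\ge0$ and all $\phi_{j,i}\le0$. The vector $x-\nabla f(x)=(\sum_jg_jE_j,-\sqrt T)$ has norm at most $\rho$. Its projection $x^+=(Z^+,s^+)$ onto $\mathcal K$ also has norm at most $\rho$, so $x^+$ is its projection onto the feasible set.

The points $x^+$ and $(u^*,s^*)$ minimize, over $\mathcal K$ and $\mathcal C$ respectively,
\begin{align*}
\Phi(Z',s')&=\tfrac12\|Z'\|^2+\tfrac12s'^2+\sqrt T\,s'-g^\top u(Z'),\\
\Phi_0(u',s')&=\tfrac12\|u'\|^2+\tfrac12s'^2+\sqrt T\,s'-g^\top u'.
\end{align*}
Both have norm at most $\rho$, and both $\rho$ and $1/\sigma$ are polynomially bounded in $N$. Below, $\varepsilon_*$ denotes any quantity of size at most $\eta$ times a fixed polynomial in $N$.

Since $\langle E_j',Z^+\rangle\ge0$, the planted constraints show that $v=(u(Z^+),\,s^++\eta\rho/(4\sigma))$ lies in $\mathcal C$. Moreover $\Phi_0(v)\le\Phi(x^+)+\varepsilon_*$.

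Conversely, $Z^*=\sum_ju_j^*E_j$ is positive semidefinite. By regularity, $u(Z^*)=u^*+\varepsilon_*$ and $\|Z^*\|^2=\|u^*\|^2+\varepsilon_*$. The inner products of $Z^*$ with the masks, the decoys and the noise terms are all $\varepsilon_*$. Thus $(Z^*,s^*+\varepsilon_*)\in\mathcal K$ for a suitable $\varepsilon_*\ge0$, and $\Phi(x^+)\le\Phi_0(u^*,s^*)+\varepsilon_*$.

Strong convexity of $\Phi_0$ now gives $\|u(Z^+)-u^*\|^2\le\varepsilon_*\le1/4$. If $\|x-x^+\|\le1/4$, then $\|u-u^*\|\le1$, contrary to Lemma \ref{chain}.
\end{proof}

\subsection{A Lindeberg Principle for Adaptive Measurements}
A Wishart matrix is close to a Gaussian one in total variation only when $r\gg d^3$ \cite{bder}, whereas we need $r\ll d$. The algorithm, however, makes few linear measurements of each hidden matrix. The weakness of linear sketches for spectral questions is known from \cite{lnw}. The next lemma provides the adaptive statement we need.

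A \emph{linear experiment} on a finite-dimensional Euclidean space is a deterministic procedure that observes linear functionals of its input. Each functional, and the decision to stop, may depend on the earlier observations. Its \emph{final projector} $P$ is the orthogonal projector onto the span of the functionals.

\begin{lemma}\label{lind}
Let $\mu$ be fixed, let $\mathbf\Gamma$ be standard Gaussian, and let $\xi,\xi'$ be independent of $\mathbf\Gamma$, with mean zero and equal covariance. Suppose that $\E\|P\xi\|^3\le\gamma$ and $\E\|P\xi'\|^3\le\gamma$ for each fixed projector $P$ that can be the final projector of a given experiment. Let $\mathbb P_\xi$, $\mathbb P_{\xi'}$ and $\mathbb P_0$ refer to the inputs $\mu+\xi+\mathbf\Gamma$, $\mu+\xi'+\mathbf\Gamma$ and $\mu+\mathbf\Gamma$. With absolute implied constants:
\begin{itemize}
\item[(i)] $|\mathbb P_\xi(\mathcal B)-\mathbb P_{\xi'}(\mathcal B)|=\cO(\gamma)$ for every event $\mathcal B$ determined by the observations;
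\item[(ii)] $\mathbb P_\xi(\mathcal B)=\cO(\mathbb P_0(\mathcal B)+\gamma)$ for every event $\mathcal B$ determined by the observations and $\xi$.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume that the functionals $v_1,v_2,\dots$ are orthonormal. Under $\mathbb P_0$, each $\langle v_l,\mathbf\Gamma\rangle$ is standard normal given the past. For fixed $\xi$, the likelihood ratio of the observations is therefore $\exp(Y-V/2)$, where
\[
Y=\sum_l\langle v_l,\xi\rangle\langle v_l,\mathbf\Gamma\rangle=\langle\xi,P\mathbf\Gamma\rangle,\qquad V=\|P\xi\|^2.
\]
All expectations below are under $\mathbb P_0$. The sum $Y$ is a martingale with conditionally Gaussian increments and predictable variation $V$. Hence $\E Y=0$ and $\E Y^2=\E V$. The Burkholder--Rosenthal inequality \cite{burk} bounds $\E|Y|^3$ by a constant times $\E V^{3/2}+\E\sum_l|\langle v_l,\xi\rangle|^3$, so $\E|Y|^3=\cO(\E V^{3/2})$.

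Put $p=1+Y+(Y^2-V)/2$. The remainder $\exp(Y-V/2)-p$ has mean zero. Its negative part is $\cO(|Y|^3+V^{3/2})$. This follows from Taylor's formula when $|Y|\le1$ and $V\le1$, and from positivity of the exponential otherwise. The expected absolute remainder is twice the expected negative part, and is thus $\cO(\E V^{3/2})$.

Under $\mathbb P_0$ the projector $P$ is independent of $\xi$, so averaging over $\xi$ gives $\E V^{3/2}\le\gamma$. Therefore
\[
\mathbb P_\xi(\mathcal B)=\E[\mathbf 1_{\mathcal B}\,p]+\cO(\gamma).
\]
Given $\mathbf\Gamma$, $p$ is a quadratic polynomial in $\xi$, which proves (i). Part (ii) follows from $p\le\cO(1+|Y|^3)$.
\end{proof}

\begin{lemma}\label{hide}
There are $r$ and $d$, polynomial in $N$ and $\log Q_f$, such that the following holds for every algorithm with $Q<N/2$ constraint calls and $Q_f$ objective queries in $\rho X$. With probability at least $0.9$, the instance \eqref{inst} is regular and the output $(Z,s)$ has $\langle E_N,Z\rangle\le1$.
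\end{lemma}
\begin{proof}
Fix the algorithm's random seed. Extend it arbitrarily, within its budgets, to all sequences of answers, and treat its output as a last objective query. \emph{Phase $k$} consists of the objective queries made after exactly $k$ constraint calls.

\emph{Step 1: a simulation.} Answer constraint calls truthfully. In phase $k$, answer objective queries using the function obtained from $f$ by setting $u_j=0$ in $\Psi$ for all exits $j>2k$. This function depends only on $E_1,\dots,E_{2k+1}$, and on no $E_j$ with $j>2k$ an exit. Its value and gradient agree with those of $f$ whenever $\langle E_j,Z\rangle\le1$ for all such exits.

Let $\mathcal Y_k\subset\R^m$ be the span of the multiplier vectors $y$ in the first $k$ calls. Let $e_j\in\R^m$ be the coordinate vector of $(j,\pi_j)$. \emph{Abort} the simulation before answering call $k$ if
\begin{equation}\label{abort}
\|\Pi_{\mathcal Y_k}e_j\|>1/d\quad\mbox{for some }j\in\mathcal J\mbox{ with }j\ge2k.
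\end{equation}

\emph{Step 2: the effect of one summand.} View the array $(d/\eta)(A_{j,i})$ as an element of $\R^m\otimes\mathbb S^d$. Single out one summand $hh^\top$ of $E_j$ or $E_j'$. Condition on everything except $h$ and the noise $\mathbf\Gamma=(\Gamma_{j,i})$. The array is then $\mu+\xi+\mathbf\Gamma$, where
\[
\xi=\frac{a\otimes(hh^\top-I)}{\eta\sqrt r},\qquad a=\beta_j(e_j\pm e_{j-1}),
\]
and a term of $a$ is omitted if its index is not in $\mathcal J$. Define $\xi'$ by replacing $hh^\top-I$ with a fresh $\sqrt2\,\Gamma$.

Consider an initial part of the simulation that answers at most $k$ calls, where $2k<j$, and does not use $E_j$ in its objective answers. This is a linear experiment. Its final projector $P$ has range $\mathcal Y\otimes\mathbb S^d+\R^m\otimes\mathcal U$, where $\mathcal Y$ is spanned by the multipliers of the answered calls and $\dim\mathcal U\le2Q$. The abort rule ensures $\|\Pi_{\mathcal Y}a\|\le2/d$. Hence, for $B\in\mathbb S^d$,
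\[
\|P(a\otimes B)\|^2\le4d^{-2}\|B\|^2+2\|\Pi_{\mathcal U}B\|^2.
\]
For $B=hh^\top-I$ and for $B=\sqrt2\,\Gamma$, every unit $S\in\mathbb S^d$ satisfies $\E\langle B,S\rangle^4\le60$. Expanding both norms in orthonormal bases and applying Minkowski's inequality shows that Lemma \ref{lind} applies with
\[
\gamma=\cO\big((N/(\eta^2r))^{3/2}\big).
\]
This bound does not depend on $d$.

\emph{Step 3: aborts are rare.} Whether the simulation aborts at call $k$ is determined by its run through phase $k-1$. That run answers at most $k-1$ calls, and its objective answers use only $E_1,\dots,E_{2k-1}$. Replace the summands of $E_j$ and $E_j'$ for all $j\ge2k$ by Gaussian ones, one at a time. By Step 2 and Lemma \ref{lind}(i), the probability of an abort at call $k$ changes by $\cO(Nr\gamma)$.

After the replacement, $E_j$ and $E_j'$ are independent surrogates for $j\ge2k$, so $E_j'+E_j$ and $E_j'-E_j$ are independent. By \eqref{plant}, the planted matrix of each group $j\ge2k$ now has the law of its decoys. It is also independent of all other entries of the array and of $E_1,\dots,E_{2k-1}$. Thus, if the abort rule is ignored, $\pi_j$ is independent of $\mathcal Y_k$, and $\E\|\Pi_{\mathcal Y_k}e_j\|^2\le k/W$. By Markov's inequality, \eqref{abort} has probability at most $N^2d^2/W$. Summing over $k$, the original simulation aborts with probability at most
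\[
\cO(N^2r\gamma)+0.01.
\]

\emph{Step 4: hidden exits are not reached.} Fix an exit $j$ and a summand $hh^\top$ of $E_j$. Run the simulation through the last phase $k\le Q$ with $2k<j$. Step 2 applies to this run. Let $\mathcal B$ be the event that one of its objective queries has $h^\top Zh>d/\sqrt r$.

Under $\mathbb P_0$ the queries are independent of $h$. For fixed $Z\succeq0$ and $x>0$, the inequality of \cite{lm} gives
\[
\mathbb P\big(h^\top Zh>\mathrm{tr}\,Z+2\|Z\|(\sqrt x+x)\big)\le e^{-x}.
\]
Take $x=\sqrt d$ and use $\|Z\|\le\rho$ and $\mathrm{tr}\,Z\le\rho\sqrt d$. If $d\ge25\rho^2r$, we get $\mathbb P_0(\mathcal B)\le(Q_f+1)e^{-\sqrt d}$. By Lemma \ref{lind}(ii), the union of these events over all exits and summands has probability
\[
\cO\big(Nr(Q_fe^{-\sqrt d}+\gamma)\big).
\]
Outside this union, every query in phase $k$ has $\langle E_j,Z\rangle\le1$ for all exits $j>2k$. If there is also no abort, all simulated answers are true, so the simulation is the real run. Since $N$ is an exit and $N>2Q$, the output has $\langle E_N,Z\rangle\le1$.

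Finally, $N^2r\gamma=\cO(N^{7/2}\eta^{-3}r^{-1/2})$. A large $r$, polynomial in $N$, makes the terms containing $\gamma$ sum to at most $0.01$. A large $d$, polynomial in $N$ and $\log Q_f$, then makes the remaining term and the probability of irregularity at most $0.01$ each.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $T$ be the largest integer with $4L_0\rho\epsilon\le1$. For small $\epsilon_0$ we have $T\ge160^2$, and $T$ has order $\epsilon^{-2}$. Hence $N/2>c_0\sigma^{-2/3}\epsilon^{-8/3}$ for a suitable $c_0$.

On the set \eqref{X}, take the objective $x\mapsto f(\rho x)/(L_0\rho^2)$ and the same homogeneous constraints $\phi_{j,i}$. For a regular instance, Assumption \ref{as} holds with the stated constants and $x^\circ=(\sigma I/(6\sqrt d),\,1/2)$. The stationarity measure of the scaled problem at $x$ equals
\[
\frac{\cG_{1/(2L_0)}(\rho x)}{L_0\rho}\ge\frac{\cG_1(\rho x)}{L_0\rho},
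\]
where $\cG$ refers to \eqref{inst} and we used Lemma \ref{facts}(i). By Lemmas \ref{embed} and \ref{hide}, with probability at least $0.9$ the instance is regular and this quantity exceeds $1/(4L_0\rho)\ge\epsilon$ at the output. Averaging over instances gives a fixed regular instance on which the algorithm fails with probability at least $0.9$.
\end{proof}

\begin{corollary}
Fix the constants of Assumption \ref{as} at values no smaller than those in Theorem \ref{lower}, with $\sigma\le1$, and allow $m$ and the number of samples to be sufficiently large polynomials in $1/\epsilon$. The worst-case number of constraint calls that a randomized algorithm needs for \eqref{p0} lies between $\Omega(\epsilon^{-8/3})$ and $\cO(\epsilon^{-8/3}\log(1/\epsilon))$. For affine constraints and variable $\sigma$, with $m$ polynomial in $1/(\sigma\epsilon)$, it has order $\sigma^{-2/3}\epsilon^{-8/3}$ up to a factor $\log(1/(\sigma\epsilon))$.
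\end{corollary}
\begin{proof}
Combine Theorems \ref{upper} and \ref{lower}. When $H=0$, the parameters of Theorem \ref{upper} satisfy $T=\cO(\epsilon^{-2})$ and $R=\cO(1/(\sigma\epsilon))$.
\end{proof}

\end{document}
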